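\documentclass[english]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\begin{document}
\title{A Short Achievability Proof for Quantum Measurement Simulation
with Coding for Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alice and Bob hold many independent copies of a finite-dimensional state
$\rho^{AB}$. Using common randomness and a classical message from Alice,
Bob is to produce a function of the outcomes of two local measurements.
H{\o}st-Madsen found two achievable rate regions for the faithful
simulation of this measurement. This paper gives a short, self-contained
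proof of one achievable region that contains both. The encoder, the
decoder and the common randomness are all handled by the same
second-moment lemma for the polar decomposition of a random operator.
\end{abstract}

\section{Introduction}

A receiver who wants only a function of remote data can often be served
at a lower rate than one who wants the data. If Alice observes $U$, Bob
observes $V$, and Bob wants $g(U,V)$, the optimum rate was determined by
Orlitsky and Roche \cite{OR}. When the data come from measuring a quantum
state, a second saving is possible. Winter \cite{Winter} showed that part
of a measurement outcome can be drawn from common randomness without
changing its correlation with a reference system. Such faithful simulation
was extended to receivers with quantum side information in \cite{WHBH},
and to two senders in \cite{AHP}.

H{\o}st-Madsen \cite{HM} combined the two savings and obtained two
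achievable regions, restated below as Theorems \ref{thm:first} and
\ref{thm:second}. Each has its own protocol and its own proof. Together
the proofs use pruned distributions, an eigenvalue cutoff, four
applications of the operator Chernoff bound, gentle measurement, and the
non-commutative union bound.

Other methods are available for problems of this kind. Anshu, Jain and
Warsi \cite{AJW} use convex splitting and Uhlmann's theorem at the
encoder, and position-based decoding at the decoder. Closest to the
present paper are the likelihood POVMs of Bernard and Padakandla
\cite{BP1,BP2}, which are analyzed with a covering lemma, a packing
theorem and gentle measurement. In all of these works the encoder and the
decoder need different tools.

Here one tool serves both. Each party writes down, for each codeword $i$,
the Kraus operator $X_i$ that it would like to apply. These do not form a
measurement, since $G=\sum_iX_i^\dagger X_i$ is not the identity. The
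polar decomposition repairs them, and the repair changes the output on a
vector $\xi$ by at most $\|(I-G)\xi\|$. This is controlled by two numbers:
a bound $a$ on one term of $G$, and a bound $b$ on the mean of the
remaining terms. Alice has $a\to0$ and $b=1$, while Bob has $a=1$ and
$b\to0$, and the same variance calculation covers both cases. Its
conclusion concerns the output vector, so the disturbance caused by
decoding needs no separate analysis.

Several ingredients are borrowed. The repaired measurement is a
square-root measurement \cite{HJSWW,EF}. Hausladen \emph{et al.}
\cite{HJSWW} analyzed it, for decoding pure states, by a second moment and
a scalar inequality equivalent to the one used here. The layout of the
codebook, and the comparison with an ideal state in which the codeword
index is uniform, come from the likelihood encoder \cite{Cuff,SCP} and its
quantum version \cite{BP1}. The contribution of this paper is the
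reduction of the whole achievability proof to Lemma \ref{lem:polar}.

All Hilbert spaces are finite-dimensional, all alphabets are finite,
logarithms are to base 2, and $[N]=\{1,\ldots,N\}$. Identity factors are
omitted, and a sequence as a subscript on a single-copy object denotes a
tensor product. For a unit vector $\xi$, the reduced density operator on
system $C$ (or on its $n$ copies) is $\xi^C$. Besides linear algebra and
the weak law of large numbers, we use only that channels do not increase
trace distance or mutual information, and that unit vectors satisfy
\begin{align}
  \big\|\proj{\xi}-\proj{\zeta}\big\|_1\le 2\|\xi-\zeta\|;
  \label{eq:pure}
\end{align}
see \cite{WildeBook}. No coding theorem is assumed.

\section{Problem Statement}

Let the unit vector $\phi$ on $RAB$ purify $\rho^{AB}$. We are given POVMs
$\{\Lambda_u^A\}_{u\in\mathcal U}$ and $\{\Lambda_v^B\}_{v\in\mathcal V}$
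and a function $g:\mathcal U\times\mathcal V\to\mathcal Z$. The target
measurement is
\begin{align}
  \Lambda_z^{AB}=\sum_{u,v:\,g(u,v)=z}\Lambda_u^A\otimes\Lambda_v^B .
  \label{eq:target}
\end{align}
In a protocol for $n$ copies, the parties share $m$, uniform on $[M]$.
Depending on $m$, Alice measures $A^n$ and sends a message $j\in[t]$.
Depending on $(m,j)$, Bob measures $B^n$ and outputs $z^n$. Averaging over
$m$ gives a POVM $\{\tilde\Lambda_{z^n}^{AB}\}$. With
$\omega=(\rho^{AB})^{\otimes n}$, its error is
\begin{align*}
  d=\sum_{z^n}\big\|\sqrt\omega\,
  (\tilde\Lambda_{z^n}^{AB}-\Lambda_{z^n}^{AB})\sqrt\omega\big\|_1 .
\end{align*}
A pair of nonnegative rates\footnote{Following \cite{HM}, the letter $R$
names both a rate and the reference.} $(R,S)$ is \emph{achievable} if, for
every $\epsilon>0$ and all large $n$, some protocol has
$t\le2^{n(R+\epsilon)}$, $M\le2^{n(S+\epsilon)}$ and $d\le\epsilon$.

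For an operator $\Delta$ on $AB$, the operator
$\Tr_{AB}\{\Delta\phi^{RAB}\}$ is, in the Schmidt bases of $\phi$, the
transpose of $\sqrt{\rho^{AB}}\Delta\sqrt{\rho^{AB}}$. Hence, as observed
in \cite[Lemma 4]{WHBH},
\begin{align}
  d&=\|\tilde\tau-\tau^{\otimes n}\|_1, \label{eq:error}\\
  \tau&=\sum_z\Tr_{AB}\{\Lambda_z^{AB}\phi^{RAB}\}\otimes\proj z,
  \nonumber
\end{align}
where $\tilde\tau$ is the state of $R^nZ^n$ at the end of the protocol.

Let $p(u,v)=\Tr\{(\Lambda_u^A\otimes\Lambda_v^B)\rho^{AB}\}$. The rate
regions use the auxiliary variable of \cite{OR}.

\begin{definition}
A set $w\subseteq\mathcal U$ is \emph{independent} if $g(u,v)=g(u',v)$
whenever $u,u'\in w$ and $p(u,v),p(u',v)>0$. This common value is denoted
by $\tilde g(w,v)$, which is arbitrary if $p(u,v)=0$ for all $u\in w$. A
conditional distribution $p(w|u)$ is \emph{admissible} if $p(w|u)>0$ only
for independent sets $w$ containing $u$.
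\end{definition}

An admissible $p(w|u)$ defines the joint distribution $p(w|u)p(u,v)$ and
the POVM $\Lambda_w^A=\sum_up(w|u)\Lambda_u^A$. For any POVM
$\{\Lambda_w^A\}$, we evaluate $I(W;RB)$ and $I(W;B)$ on
\begin{align}
  \sum_w\proj w\otimes\Tr_A\{\Lambda_w^A\phi^{RAB}\},
  \label{eq:cq}
\end{align}
and $I(U;RB)$ is defined in the same way. The two results of \cite{HM} are
as follows.

\begin{thm}[{\cite[Theorem 5]{HM}}]\label{thm:first}
Let $p(w_A|u)$ be admissible and let $p(w_B|v)$ be a conditional
distribution. Nonnegative rates $(R,S)$ are achievable for
(\ref{eq:target}) if
\begin{align*}
  R&\ge I(W_A;RB)-I(W_A;\hat B|W_B)-I(W_A;W_B),\\
  R+S&\ge H(W_A|W_B)-I(W_A;\hat B|W_B).
\end{align*}
Here $W_B$ and $\hat B$ are the outcome and the remaining system when $B$
in (\ref{eq:cq}), with $W=W_A$, is measured with the Kraus operators
$(\sum_vp(w_B|v)\Lambda_v^B)^{1/2}$.
\end{thm}

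In \cite{HM}, $W_B$ is further restricted so that $W_A$ and $W_B$
determine $g$; this will not be needed.\footnote{The post-measurement
state is written in \cite{HM} with the POVM element on one side instead of
its square root on both sides. The eigenvalues, and therefore the
entropies, are the same.} Both there and here, the protocol for Theorem
\ref{thm:first} measures $B^n$ collectively. The second region needs only
a \emph{classical decoder}, which measures $\{\Lambda_v^B\}$ on each copy
and outputs a deterministic function of $(m,j,v^n)$.

\begin{thm}[{\cite[Theorem 6]{HM}}]\label{thm:second}
Let $W^*$ minimize $I(W;U|V)$ over admissible $p(w|u)$. Nonnegative rates
$(R,S)$ are achievable for (\ref{eq:target}), with a classical decoder, if
\begin{align*}
  R&\ge I(U;RB)-I(W^*;V),\\
  R+S&\ge I(W^*;U|V).
\end{align*}
\end{thm}

These are called feedback simulations in \cite{HM}. Alice cannot in
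general learn $z^n$, which depends on Bob's outcomes. What she learns is
the auxiliary sequence $w^n$ from which Bob obtains $z^n$. All protocols
below have feedback in this sense: both parties end with a sequence $w^n$,
and the two agree with probability at least $1-\epsilon$.

We derive both theorems from a statement in which $g$ plays no role. Its
target is any measurement in which Alice's outcome selects Bob's POVM.

\begin{thm}\label{thm:main}
Let $\{\Lambda_w^A\}_w$ be a POVM, and for each $w$ let
$\{\Theta_{z|w}^B\}_z$ be a POVM. Nonnegative rates $(R,S)$ are
achievable, with feedback, for the target
$\Lambda_z^{AB}=\sum_w\Lambda_w^A\otimes\Theta_{z|w}^B$ if
\begin{align}
  R&\ge I(W;RB)-I(W;B), \label{eq:R}\\
  R+S&\ge I(W;RZ)-I(W;B). \label{eq:RS}
\end{align}
Here $I(W;RZ)$ refers to $\sum_wp(w)\proj w\otimes\tau_w$, where
$p(w)=\Tr\{\Lambda_w^A\rho^A\}$ and
\begin{align*}
  p(w)\tau_w=\sum_z
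  \Tr_{AB}\{(\Lambda_w^A\otimes\Theta_{z|w}^B)\phi^{RAB}\}\otimes\proj z .
\end{align*}
\end{thm}

For the target (\ref{eq:target}) and any admissible $p(w|u)$, Section
\ref{sec:deduce} deduces the achievability of
\begin{equation}
\begin{aligned}
  R&\ge I(W;RB)-I(W;B),\\
  R+S&\ge I(W;U)-I(W;B).
\end{aligned}
\label{eq:single}
\end{equation}
This is a single region containing those of Theorems \ref{thm:first} and
\ref{thm:second}, as asked for in \cite[Section V]{HM}. It can be larger
than their time-sharing region in \cite{HM}, because Bob decodes before he
measures $v$.

\begin{example}
Let $\rho^{AB}=\frac12(\proj{00}+\proj{11})$ and $g(u,v)=(u,v)$, where $u$
is measured in the computational basis and $v$ in the Hadamard basis. Then
$U$ and $V$ are independent fair bits, and the definitions of \cite{HM}
force $W_A=W^*=U$ and $W_B=V$. With these choices both theorems require
$R\ge1$. The region (\ref{eq:single}) contains $R=S=0$, as it should,
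since Bob can read $u$ from his own qubit.
\end{example}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

For random vectors that depend on $n$, write $\xi\approx\zeta$ if
$E\|\xi-\zeta\|^2\to0$ as $n\to\infty$. This relation is transitive, and
it is preserved when the same projector or isometry, possibly random, is
applied to both sides.

Given operators $X_1,\ldots,X_N$ on a system $C$, put
\begin{align*}
  X=\sum_{i=1}^N\ket i\otimes X_i,\qquad
  G=X^\dagger X=\sum_{i=1}^NX_i^\dagger X_i .
\end{align*}
By the polar decomposition, $X=T\sqrt G$ for an isometry
$T:\mathcal H_C\to\mathbb C^N\otimes\mathcal H_C$. We fix one such $T$ and
call it the \emph{polar isometry} of the $X_i$. Applying $T$ and reading
the register $i$ is always a valid measurement.

\begin{lem}\label{lem:polar}
Let $(X_i,\xi_i)$, $i\in[N]$, be iid pairs, where $X_i$ is an operator on
$C$ and $\xi_i$ is a unit vector on $C$ and any further systems. Suppose
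that
\begin{align*}
  X_1^\dagger X_1\le aI,\qquad (N-1)E[X_1^\dagger X_1]\le bI .
\end{align*}
Then, for each $k\in[N]$,
\begin{align}
  E\|(T-X)\xi_k\|^2\le1-2E\|X\xi_k\|^2+(a+b)^2+ab .
  \label{eq:polar}
\end{align}
In particular, if $a+b\to1$, $ab\to0$, and $X\xi_k\approx\zeta$ for a
random unit vector $\zeta$, then $T\xi_k\approx\zeta$.
\end{lem}

\begin{proof}
Since $T-X=T(I-\sqrt G)$ and $|1-\sqrt x|\le|1-x|$ for $x\ge0$,
\begin{align}
  (T-X)^\dagger(T-X)\le(I-G)^2 . \label{eq:repair}
\end{align}
Thus
$\|(T-X)\xi_k\|^2\le1-2\|X\xi_k\|^2+\langle\xi_k|G^2|\xi_k\rangle$.
Put $G_i=X_i^\dagger X_i$ and condition on $(X_k,\xi_k)$. The conditional
mean $\bar G$ of $G$ lies between $0$ and $(a+b)I$, and $G-\bar G$ is a
sum of independent centered terms. As $G_i^2\le aG_i$, the conditional
mean of $G^2$ is
\begin{align*}
  \bar G^2+\sum_{i\ne k}\big(E[G_i^2]-E[G_i]^2\big)\le(a+b)^2I+abI .
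\end{align*}
This proves (\ref{eq:polar}). If $X\xi_k\approx\zeta$, then
$E\|X\xi_k\|^2\to1$, so under the stated limits the right side of
(\ref{eq:polar}) tends to zero.
\end{proof}

We next define the operators to which the lemma is applied. Discard the
letters with $p(w)=0$, and let
\begin{align*}
  K_w=\sqrt{\Lambda_w^A/p(w)},\qquad \psi_w=K_w\phi,\qquad
  \Phi=\phi^{\otimes n}.
\end{align*}
The unit vector $\psi_w$ is the state after Alice obtains $w$. For $w^n$
drawn iid from $p(w)$, we have $E[K_{w^n}^2]\le I$ and
$E[\psi_{w^n}^B]=\Phi^B$. For $C\in\{A,B\}$, put $h_C=H(\phi^C)$ and
$h_C'=\sum_wp(w)H(\psi_w^C)$. The two parts of a pure state have equal
entropy, so
\begin{align*}
  h_A-h_A'=I(W;RB),\qquad h_B-h_B'=I(W;B).
\end{align*}

Fix $\delta>0$. Let $\Pi^C$ be the spectral projector of $\Phi^C$ for the
interval $[2^{-n(h_C+\delta)},2^{-n(h_C-\delta)}]$. Define $\Pi_{w^n}^C$
in the same way from $\psi_{w^n}^C$ and $h_C'$. If we draw $w^n$, and then
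an eigenvector of $\psi_{w^n}^C$ with probability equal to its eigenvalue
$\lambda$, then $-\log\lambda$ is a sum of $n$ iid variables of mean
$h_C'$. The weak law of large numbers, applied to this sum and to the
corresponding one for $\Phi^C$, gives
\begin{align*}
  \Pi_{w^n}^C\psi_{w^n}\approx\psi_{w^n},\qquad \Pi^C\Phi\approx\Phi .
\end{align*}
Also $E\|K_{w^n}(I-\Pi^C)\Phi\|^2\le\|(I-\Pi^C)\Phi\|^2\to0$. Hence
\begin{align}
  \Pi_{w^n}^CK_{w^n}\Pi^C\Phi\approx\Pi_{w^n}^C\psi_{w^n}
  \approx\psi_{w^n}. \label{eq:typical}
\end{align}

Alice's and Bob's operators are, respectively,
\begin{align*}
  Y_{w^n}=\Pi_{w^n}^AK_{w^n}\Pi^A,\qquad D_{w^n}=\Pi_{w^n}^B\Pi^B .
\end{align*}
Since $K_{w^n}$ commutes with $\Pi^B$, the two cases of
(\ref{eq:typical}) read
\begin{align}
  Y_{w^n}\Phi\approx\psi_{w^n},\qquad
  D_{w^n}\psi_{w^n}\approx\psi_{w^n}. \label{eq:good}
\end{align}

Choose the sizes
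\begin{align*}
  M=\lceil2^{nS}\rceil,\quad t=\lceil2^{n(R+6\delta)}\rceil,\quad
  L=\lceil2^{n(I(W;B)-3\delta)}\rceil,
\end{align*}
and put $s=tL$. By (\ref{eq:R}) and (\ref{eq:RS}),
\begin{align}
  s\ge2^{n(I(W;RB)+3\delta)},\qquad Ms\ge2^{n(I(W;RZ)+3\delta)} .
  \label{eq:sizes}
\end{align}
Draw codewords $w^n(m,j,k)$, for $(m,j,k)\in[M]\times[t]\times[L]$, with
all letters iid according to $p(w)$. The subscript $mjk$ abbreviates
$w^n(m,j,k)$.

The protocol is the following. Given $m$, Alice applies the polar isometry
$T_m^A$ of the $s$ operators $Y_{mjk}/\sqrt s$. She reads $(j,k)$ and
sends $j$. Bob applies the polar isometry $T_{mj}^B$ of the $L$ operators
$D_{mjk}$ and reads an index $\hat k$. He then obtains $z^n$ by measuring
$B^n$ with $\{\Theta_{z^n|w^n}^B\}$, where $w^n=w^n(m,j,\hat k)$.

The analysis has three steps, each resting on Lemma \ref{lem:polar}. The
bounds in the first two do not depend on the indices $m,j,k$.

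\subsubsection{Alice produces a uniform superposition of codewords}
We have $\Pi^A\le2^{n(h_A+\delta)}\Phi^A$ and
$K_{w^n}\Phi^AK_{w^n}=\psi_{w^n}^A$. Therefore
\begin{align*}
  Y_{w^n}Y_{w^n}^\dagger
  &\le2^{n(h_A+\delta)}\,\Pi_{w^n}^A\psi_{w^n}^A\Pi_{w^n}^A\\
  &\le2^{n(I(W;RB)+2\delta)}I,
\end{align*}
and $Y_{w^n}^\dagger Y_{w^n}$, having the same norm, obeys the last bound
too. Moreover,
$E[Y_{w^n}^\dagger Y_{w^n}]\le\Pi^AE[K_{w^n}^2]\Pi^A\le I$. By
(\ref{eq:sizes}), the lemma applies to the pairs $(Y_{mjk}/\sqrt s,\Phi)$
with $a=2^{-n\delta}$ and $b=1$. Let
\begin{align*}
  \alpha_m=\frac1{\sqrt s}\sum_{j,k}\ket{j,k}\otimes\psi_{mjk}.
\end{align*}
By (\ref{eq:good}),
$E\|X\Phi-\alpha_m\|^2=E\|Y_{w^n}\Phi-\psi_{w^n}\|^2\to0$. Hence
\begin{align}
  T_m^A\Phi\approx\alpha_m . \label{eq:alice}
\end{align}

\subsubsection{Bob finds the codeword and leaves the state intact}
Clearly $D_{w^n}^\dagger D_{w^n}\le I$. From
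$\Pi_{w^n}^B\le2^{n(h_B'+\delta)}\psi_{w^n}^B$ we get
\begin{align*}
  E[D_{w^n}^\dagger D_{w^n}]
  &\le2^{n(h_B'+\delta)}\,\Pi^B\Phi^B\Pi^B\\
  &\le2^{-n(I(W;B)-2\delta)}I .
\end{align*}
Since $L-1\le2^{n(I(W;B)-3\delta)}$, the lemma applies to the pairs
$(D_{mjk},\psi_{mjk})$, $k\in[L]$, with $a=1$ and $b=2^{-n\delta}$. The
other $L-1$ codewords are independent of $\psi_{mjk}$, so
\begin{multline*}
  E\big\|X\psi_{mjk}-\ket k\otimes\psi_{mjk}\big\|^2\\
  \le E\|D_{w^n}\psi_{w^n}-\psi_{w^n}\|^2+b,
\end{multline*}
which tends to zero by (\ref{eq:good}). Hence
\begin{align}
  T_{mj}^B\psi_{mjk}\approx\ket k\otimes\psi_{mjk}. \label{eq:bob}
\end{align}

\subsubsection{The output is close to the target}
Let $T_m^B=\sum_j\proj j\otimes T_{mj}^B$. Reading $(j,k)$ commutes with
this isometry, so we may postpone it until $T_m^B$ has acted. By
(\ref{eq:alice}) and (\ref{eq:bob}),
\begin{align}
  T_m^BT_m^A\Phi\approx T_m^B\alpha_m\approx
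  \frac1{\sqrt s}\sum_{j,k}\ket{j,k}\ket k\otimes\psi_{mjk}.
  \label{eq:both}
\end{align}
In the second step the squared error is the average over $(j,k)$ of the
squared errors in (\ref{eq:bob}), because the $\ket{j,k}$ are orthonormal.
On the last vector, the remaining measurements give $\hat k=k$ with
certainty and leave $R^nZ^n$ in the state $\frac1s\sum_{j,k}\tau_{mjk}$.
Using (\ref{eq:pure}) and averaging over $m$, we find
$E[P(\hat k\ne k)]\to0$ and
\begin{align}
  E\|\tilde\tau-\bar\tau\|_1\to0,\qquad
  \bar\tau=\frac1{Ms}\sum_{m,j,k}\tau_{mjk}. \label{eq:bar}
\end{align}

To compare $\bar\tau$ with $\tau^{\otimes n}$, we apply Step 1 to a
different state. Let $\chi_w$ on $FRZ$ purify $\tau_w$, and put
\begin{align*}
  \phi'=\sum_w\sqrt{p(w)}\,\ket w^W\otimes\chi_w .
\end{align*}
Its marginal on $RZ$ is $\tau$. Let $WF$ take the place of $A$, let $RZ$
take the place of $RB$, and use the POVM $\{\proj w\}$. The outcome
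distribution is again $p(w)$, and the state after outcome $w$ is
$\psi_w'=\ket w\otimes\chi_w$. The only condition on the codebook size in
Step 1 was the first bound in (\ref{eq:sizes}). For $\phi'$ and the list
of all $Ms$ codewords, this condition is the second bound. So there is an
isometry $T'$, acting only on $W^nF^n$, with
\begin{align*}
  T'(\phi')^{\otimes n}\approx
  \frac1{\sqrt{Ms}}\sum_{m,j,k}\ket{m,j,k}\otimes\psi_{mjk}' .
\end{align*}
The marginal on $R^nZ^n$ is $\tau^{\otimes n}$ on the left and $\bar\tau$
on the right. By (\ref{eq:pure}), $E\|\bar\tau-\tau^{\otimes n}\|_1\to0$.

With (\ref{eq:error}) and (\ref{eq:bar}), this shows that
$E[d+P(\hat k\ne k)]\to0$. For every large $n$, some codebook therefore
has $d+P(\hat k\ne k)\le\epsilon$. Taking $\delta=\epsilon/7$ gives the
required rates. \hfill$\square$

\section{Proof of Theorems \ref{thm:first} and \ref{thm:second}}
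\label{sec:deduce}

\subsubsection{The region (\ref{eq:single}) is achievable}
Let $p(w|u)$ be admissible. In Theorem \ref{thm:main} take
\begin{align*}
  \Lambda_w^A=\sum_up(w|u)\Lambda_u^A,\qquad
  \Theta_{z|w}^B=\sum_{v:\,\tilde g(w,v)=z}\Lambda_v^B .
\end{align*}
The operator
$\sigma_{uv}=\Tr_{AB}\{(\Lambda_u^A\otimes\Lambda_v^B)\phi^{RAB}\}$ is
positive semidefinite with trace $p(u,v)$. Thus $p(w|u)\sigma_{uv}\ne0$
implies $\tilde g(w,v)=g(u,v)$, and
\begin{align*}
  p(w)\tau_w=\sum_up(w|u)\sum_v\sigma_{uv}\otimes\proj{g(u,v)} .
\end{align*}
Summing over $w$ gives the state $\tau$ of the target (\ref{eq:target}),
so by (\ref{eq:error}) the two simulation problems coincide. The inner sum
has trace $p(u)$ and does not depend on $w$. Hence the state of $WRZ$
arises from that of $WU$ by a channel acting on $U$, and
$I(W;RZ)\le I(W;U)$. So (\ref{eq:single}) implies (\ref{eq:R}) and
(\ref{eq:RS}).

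\subsubsection{Theorem \ref{thm:first} follows by data processing}
Take $W=W_A$. The pair $W_B\hat B$ is the output of a channel acting on
$B$, so
\begin{align*}
  J:=I(W;W_B)+I(W;\hat B|W_B)\le I(W;B).
\end{align*}
The hypotheses are $R\ge I(W;RB)-J$ and $R+S\ge H(W)-J$. They imply
(\ref{eq:single}), since $I(W;U)\le H(W)$. The same rates even allow the
pair $(w^n,z^n)$ to be simulated: use Theorem \ref{thm:main} with $w$
included in Bob's output, and note that $I(W;RZW)=H(W)$. \hfill$\square$

\subsubsection{Theorem \ref{thm:second} follows if Bob measures first}
Let Bob measure $v$ on each copy and keep only the result. The isometry
$\sum_v\ket v^V\ket v^{V'}\otimes\sqrt{\Lambda_v^B}$ maps $\phi$ to a
purification of the resulting state $\rho^{AV}$, with reference $R'=RBV'$.
Consider the problem with state $\rho^{AV}$, POVMs $\{\Lambda_u^A\}$ and
$\{\proj v\}$, and function $g$. It has the same $p(u,v)$. A protocol for
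it solves the original problem with no larger error, as is seen by tracing
out the copies of $BV'$ in (\ref{eq:error}). Since $I(W;R'V)=I(W;RB)$, its
region (\ref{eq:single}) is
\begin{align*}
  R&\ge I(W;RB)-I(W;V),\\
  R+S&\ge I(W;U)-I(W;V)=I(W;U|V).
\end{align*}
The equality holds because $W$ is generated from $U$ alone, which also
gives $I(W;RB)\le I(U;RB)$. Choosing $W=W^*$ yields the stated rates.

It remains to make the decoder deterministic. The operators $D_{mjk}$ are
now projectors diagonal in the basis $\ket{v^n}$. Fix $(m,j)$, and let
$c(v^n)$ be the number of indices $k$ with
$D_{mjk}\ket{v^n}=\ket{v^n}$. Let $\hat k(v^n)$ be the first such index,
or $1$ if there is none. Replace Bob's polar isometry by
$T\ket{v^n}=\ket{\hat k(v^n)}\ket{v^n}$. Then $G$ and
$(T-X)^\dagger(T-X)$ are diagonal, with entries $c$ and $|1-c|$
respectively. As $c$ is an integer, $|1-c|\le(1-c)^2$. So this isometry
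satisfies (\ref{eq:repair}), which is all that the proof of Lemma
\ref{lem:polar} needs from the polar decomposition. Bob's output is now
$\tilde g$ applied letter by letter to $w^n(m,j,\hat k(v^n))$ and $v^n$.
This is a classical decoder. \hfill$\square$

\section{Discussion of the Results}

The saving over earlier proofs can be seen from what Lemma
\ref{lem:polar} replaces. The analysis in \cite{BP1}, even when
specialized to one sender, calls on a covering lemma, a bound that passes
from close states to close purifications, a packing theorem, and the
gentle operator lemma. Short proofs of covering \cite{ChengGao} and of
packing \cite{Cheng} are known, but they are different arguments, and the
two connecting lemmas are still needed. In Section \ref{sec:main},
(\ref{eq:alice}) is already a statement about purifications,
(\ref{eq:bob}) already includes gentleness, and covering is a marginal of
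(\ref{eq:alice}). The operator Chernoff bound of \cite{HM} is avoided
because $G$ need only be close to the identity on the state being
measured, and only on average over $m$. It should be said that
\cite{AJW,BP1,BP2} also give one-shot bounds, which are not pursued here.

The form of the region in Theorem \ref{thm:main} is the expected one. It
parallels the classical channel simulation region of \cite{YGA} and the
quantum regions of \cite{WHBH,BP1}, except that Bob's final measurement
consumes his side information. The data processing step in Section
\ref{sec:deduce} also shows that Theorem \ref{thm:first} is a consequence
of measurement compression with quantum side information \cite{WHBH}. That
deduction would leave all the work inside the cited theorem, and we have
not relied on it.

Only achievability has been proved. We do not know whether Theorem
\ref{thm:main}, optimized over the decompositions of the target, gives the
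optimum region for a general state.

\begin{thebibliography}{99}

\bibitem{OR}
A.~Orlitsky and J.~R. Roche, ``Coding for computing,''
\emph{IEEE Trans. Inf. Theory}, vol.~47, no.~3, 2001.

\bibitem{Winter}
A.~Winter, ``\,`Extrinsic' and `intrinsic' data in quantum measurements:
Asymptotic convex decomposition of positive operator valued measures,''
\emph{Commun. Math. Phys.}, vol.~244, 2004.

\bibitem{WHBH}
M.~M. Wilde, P.~Hayden, F.~Buscemi, and M.-H. Hsieh, ``The
information-theoretic costs of simulating quantum measurements,''
\emph{J. Phys. A}, vol.~45, 453001, 2012, arXiv:1206.4121.

\bibitem{AHP}
T.~A. Atif, M.~Heidari, and S.~S. Pradhan, ``Faithful simulation of
distributed quantum measurements with applications in distributed
rate-distortion theory,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, no.~2,
2022.

\bibitem{HM}
A.~H{\o}st-Madsen, ``Faithful simulation of distributed quantum
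measurement with coding for computing,'' arXiv:2501.12271, 2025.

\bibitem{AJW}
A.~Anshu, R.~Jain, and N.~A. Warsi, ``Convex-split and hypothesis testing
approach to one-shot quantum measurement compression and randomness
extraction,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~9, 2019,
arXiv:1703.02342.

\bibitem{BP1}
I.~Bernard and A.~Padakandla, ``Distributed instrument simulation with
quantum side information in the one-shot regime,'' arXiv:2109.12586.

\bibitem{BP2}
I.~Bernard and A.~Padakandla, ``Efficient one-shot simulation of network
instruments and multi-party purity distillation,'' arXiv:2611.09641, 2026.

\bibitem{HJSWW}
P.~Hausladen, R.~Jozsa, B.~Schumacher, M.~Westmoreland, and W.~K.
Wootters, ``Classical information capacity of a quantum channel,''
\emph{Phys. Rev. A}, vol.~54, p.~1869, 1996.

\bibitem{EF}
Y.~C. Eldar and G.~D. Forney, Jr., ``On quantum detection and the
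square-root measurement,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, no.~3,
2001.

\bibitem{Cuff}
P.~Cuff, ``Distributed channel synthesis,''
\emph{IEEE Trans. Inf. Theory}, vol.~59, no.~11, 2013.

\bibitem{SCP}
E.~C. Song, P.~Cuff, and H.~V. Poor, ``The likelihood encoder for lossy
source compression,'' arXiv:1404.5683, 2014.

\bibitem{WildeBook}
M.~M. Wilde, \emph{Quantum Information Theory}, 2nd~ed. Cambridge
University Press, 2017.

\bibitem{ChengGao}
H.-C. Cheng and L.~Gao, ``Error exponent and strong converse for quantum
soft covering,'' \emph{IEEE Trans. Inf. Theory}, vol.~70, no.~5, 2024.

\bibitem{Cheng}
H.-C. Cheng, ``Simple and tighter derivation of achievability for
classical communication over quantum channels,'' \emph{PRX Quantum},
vol.~4, 040330, 2023, arXiv:2208.02132.

\bibitem{YGA}
M.~H. Yassaee, A.~Gohari, and M.~R. Aref, ``Channel simulation via
interactive communications,'' \emph{IEEE Trans. Inf. Theory}, vol.~61,
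no.~6, 2015.

\end{thebibliography}

\end{document}
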